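# The Price of Incongruence in Causal Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal geometry relates the effective information of a model to the congruence between a space of interventions and a space of effects. We ask how much information must be lost when these spaces are not congruent, if the map between them may be chosen freely. We consider closed connected Riemannian manifolds of the same dimension $d\ge2$ and of unit volume, with small Brownian errors $\delta$ and $\epsilon$ in a fixed ratio. The least loss, measured from the value for congruent spaces, is $\epsilon^{4/5}(W+o(1))$ up to factors depending only on $d$ and $\delta/\epsilon$. Here $W$ is an optimal transport distance between the two distributions of curvature, with cost $|\cdot|^{2/5}$. The loss is $o(\epsilon)$ exactly when the manifolds are isometric, and it has order $\epsilon$ for non-isometric flat tori. The fractional exponent arises because a good map can cut the intervention space into pieces, trading the information lost in stretching against that lost at the cuts.

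## 1. Introduction

Anyone who builds a control device has to decide which setting should produce which outcome. Chvykov and Hoel [1] proposed to judge this choice by its effective information ($EI$), the mutual information between a uniformly random intervention and its effect. In their causal geometry, interventions and effects each define a metric. At small noise, $EI$ is a volume term minus an average of the mismatch between the two metrics.

For a dimmer switch, they found that the linear profile is best, since it removes all variation in the mismatch. This solution relies on a fact special to one dimension: any two intervals are congruent after rescaling. With two or more knobs, curvature can prevent every map from being a congruence. What, then, is the best achievable $EI$?

One might expect to lose a fixed number of bits, as happens for any fixed diffeomorphism that is not an isometry. We show that the optimal loss instead vanishes with the noise, and we determine its order whenever the curvature distributions differ. The result concerns the exact $EI$, and the lower bound holds for all measurable maps.

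Several lines of earlier work are close to this one. Continuous $EI$ has been optimized for linear systems [2], and the entropy power inequality is a standard tool for bounding the information that passes a Gaussian bottleneck [3]. Curvature has been recovered from the information carried by diffusion on a single manifold [4]. In elasticity, Maor and Shachar [5] showed that flattening a ball of radius $\ell$ costs energy of order $\ell^4|\mathrm{Rm}|^2$ per unit volume, and Krömer and Müller [6] treated curved targets. Their maps are Sobolev maps, which cannot cut. The trade-off between distortion and cut length has been explored numerically for surfaces [7]. We know of no earlier result on the optimal information between incongruent manifolds. Our main outside tool is the stability theorem of Dolbeault, Esteban, Figalli, Frank and Loss for the logarithmic Sobolev inequality [8].

Section 2 sets up the problem, and Section 3 states the results and explains the exponent. Section 4 illustrates them on surfaces. The proofs are in Appendices A–C.

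## 2. Effective Information Between Two Manifolds

Let the interventions form a manifold $(M,h)$ and the effects a manifold $(N,g)$. Both are smooth, closed and connected, of dimension $d\ge2$. We normalize both volumes to one, which can be arranged by rescaling each metric together with its error.

On either manifold, let $p_\sigma$ be the heat kernel of $\frac12\Delta$, the analogue of a Gaussian of variance $\sigma$. Write
$$s=\delta^2,\qquad t=\epsilon^2,\qquad \tau=s+t,$$
with $\delta/\epsilon$ fixed. A *profile* is a measurable map $f:M\to N$. It defines the causal model
$$X\sim\mathrm{vol}_M,\qquad \Theta\sim p_s(X,\cdot),\qquad Y\sim p_t(f(\Theta),\cdot),\qquad EI(f)=I(X;Y).$$
Here $X$ is the intended setting, $\Theta$ the realized one, and $Y$ the observed effect.

### 2.1. Toy Example: A Dimmer with Several Knobs

Suppose that $f$ is a diffeomorphism, with differential $A$. To leading order, the Fisher metrics are $h/s$ and $f^*g/t$. The geometric formula of [1] then reads
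$$EI_g(f)=-\frac12\int_M\log\det\!\big[2\pi e\,\big(s+t(A^TA)^{-1}\big)\big].$$
The function $u\mapsto\log(s+te^{-2u})$ is strictly convex and decreasing, and $\int\log|\det A|\le0$. Jensen's inequality therefore gives
$$EI_g(f)\le EI_0:=-\frac d2\log(2\pi e\tau),$$
with equality exactly for isometries. We take this congruent value as our benchmark, and define the loss
$$D(f)=EI_0-EI(f),\qquad D_*(\epsilon)=\inf_f D(f).$$

The infimum is insensitive to the class of profiles. Indeed, at fixed noise, $EI$ is weakly continuous in the law of $(\Theta,f(\Theta))$. Since $\Theta$ has no atoms, randomized profiles do no better than deterministic ones.

If $M$ and $N$ are diffeomorphic, as when they are one parameter space with two metrics, then diffeomorphisms do no worse. To see this, cover most of $M$ by finitely many disjoint closed balls, on most of each of which $f$ is close to a point $y_i$. Take the $y_i$ distinct. Since $d\ge2$, some diffeomorphism sends the centers to the $y_i$. Precomposing it with a diffeomorphism that shrinks the balls approximates $f$ in measure.

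## 3. The Price of Incongruence

### 3.1. Construction

For $\theta\in M$ and $y\in N$, define the curvature mismatch
$$\Gamma(\theta,y)=\min_Q\big|\mathrm{Rm}^M_\theta-Q^*\mathrm{Rm}^N_y\big|,$$
where $Q$ ranges over the linear isometries $T_\theta M\to T_yN$. This is a continuous function. Set
$$W=\min_\pi\int\Gamma^{2/5}\,d\pi,$$
where $\pi$ ranges over the couplings of the two volume measures. Thus $W=0$ exactly when the curvature tensor at a random point, taken up to orthogonal transformations, has the same law on both manifolds.

**Theorem 1.** *In the setting of Section 2, there are $c,C>0$, depending only on $d$ and $\delta/\epsilon$, such that*
$$cW\le\liminf_{\epsilon\to0}\frac{D_*(\epsilon)}{\epsilon^{4/5}}\le\limsup_{\epsilon\to0}\frac{D_*(\epsilon)}{\epsilon^{4/5}}\le CW.$$

Congruence itself becomes visible at a finer order.

**Theorem 2.** *In the same setting, if $M$ and $N$ are isometric, then $|D_*(\epsilon)|=O(\epsilon^{3/2})$. If they are not, then*
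$$\liminf_{\epsilon\to0}D_*(\epsilon)/\epsilon>0.$$
*For non-isometric flat tori, $D_*(\epsilon)$ has order exactly $\epsilon$.*

### 3.2. Relation to Fracture

The exponent has a heuristic explanation. Cut $M$ into pieces of size $\ell$ and lay each on a part of $N$ where the curvature differs by $\kappa$. This strains the piece by about $\kappa\ell^2$, and the information lost is quadratic in the strain. In addition, a fraction $\epsilon/\ell$ of the interventions land close enough to a cut to lose a number of bits of order one. The total is
$$\kappa^2\ell^4+\epsilon/\ell,$$
which is smallest at $\ell\approx(\epsilon/\kappa^2)^{1/5}$, where it is about $\kappa^{2/5}\epsilon^{4/5}$. This is the balance of elastic and surface energy in Griffith's theory of brittle fracture, with the noise playing the role of toughness.

Two things are needed to turn this into a proof. For the lower bound, an arbitrary profile has neither a strain nor a set of cuts, so we must extract substitutes from $EI$ itself (Appendices A and B). For the upper bound, the pieces must fill $N$ almost exactly. Filling the gaps with ever smaller cubes would cost a logarithm, which we avoid by a dissection with a bounded number of scales (Appendix C).

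## 4. Two-Dimensional Example

On surfaces, $\Gamma=2|K_M-K_N|$, where $K$ is the Gauss curvature. Suppose that two angles control two phases, so that both spaces are tori, and that the effect metric is flat. Then
$$W=\int_M|2K_M|^{2/5}.$$
Any curvature in the intervention metric thus costs order $\epsilon^{4/5}$. Because the exponent $2/5$ is less than one, curvature concentrated on a small area is relatively cheap.

If the intervention metric is also flat, but has a different period lattice, the cost drops to order $\epsilon$. If the lattices agree up to an orthogonal transformation, it drops to $O(\epsilon^{3/2})$.

Topology can force the largest rate. By the Gauss–Bonnet theorem, surfaces with different Euler characteristics have different mean values of $K$. Hence $W>0$ for all metrics of unit area on them, and the loss has order $\epsilon^{4/5}$.

## 5. Discussion

Once the profile is optimized, geometry enters effective information in stages. Up to $o(1)$, only dimension and volume matter. At order $\epsilon^{4/5}$, the distribution of curvature matters, but its arrangement in space does not. Only the requirement that the loss be $o(\epsilon)$ is equivalent to congruence.

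We have not shown that $\epsilon^{-4/5}D_*$ converges, and our two constants do not match. We also leave open which rates between $\epsilon$ and $\epsilon^{4/5}$ occur when $W=0$, as well as the case of manifolds with boundary.

## Appendix A. Good Profiles Have Approximate Inverses

Throughout, $c$ and $C$ depend only on $d$ and $\delta/\epsilon$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on the manifolds and on fixed auxiliary data, but not on the profile. The noise is always sufficiently small. We write $H$ for differential entropy, $P_\sigma$ for the heat semigroup, and $\mathrm{Hel}^2(\rho,\rho')=\int(\sqrt\rho-\sqrt{\rho'})^2$. Recall that $\mathrm{Hel}^2\le D_{KL}$ and that Markov kernels decrease $\mathrm{Hel}^2$.

We use the following standard heat kernel estimates [9–11], with $r$ the distance between the two arguments.

**(H1)** $c\sigma^{-d/2}e^{-Cr^2/\sigma}\le p_\sigma\le C\sigma^{-d/2}e^{-cr^2/\sigma}$.

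**(H2)** Near the diagonal, $\log p_\sigma=-r^2/2\sigma-\frac d2\log2\pi\sigma+\beta$, where $\beta=O(r^2+\sigma)$, $\nabla\beta=O(r+\sigma)$ and $\Delta\beta=O(1)$. Everywhere, $\nabla^k\log p_\sigma=O(\sigma^{-k})$ for $k=1,2$.

These imply $H(p_\sigma(x,\cdot))=\frac d2\log2\pi e\sigma+O(\sigma)$. With $\lambda=\epsilon\log(1/\epsilon)$ and $\sigma\in\{s,t\}$, they also imply:

**(H3)** In normal coordinates on a ball of radius $O(\lambda)$, the kernel $p_\sigma$ and the volume element agree with their Euclidean versions up to a factor $1+O(\epsilon^{3/2})$. For $r\ge\lambda/2$, the kernel is smaller than any power of $\epsilon$.

### A.1. Logarithmic Sobolev Stability on a Manifold

Define
$$\mathcal L_\sigma(\rho)=\int\Big(\frac\sigma2\frac{|\nabla\rho|^2}{\rho}-\rho\log\rho-c_\sigma\rho\Big),\qquad c_\sigma=d+\frac d2\log2\pi\sigma.$$
On probability densities this is the logarithmic Sobolev deficit, known in geometry as Perelman's entropy. After rescaling, Corollary 1.2 of [8] implies that every compactly supported probability density on $\mathbb R^d$ with $\sqrt\rho\in H^1$ satisfies
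$$\mathcal L_\sigma(\rho)\ge c\inf_{b\in\mathbb R^d}\mathrm{Hel}^2\big(\rho,\mathcal N(b,\sigma I)\big).\tag{A1}$$
On $M$, put $\mathcal A_\sigma(\rho)=\min_m\mathrm{Hel}^2(\rho,p_\sigma(m,\cdot))\le2$.

**Lemma 1.** *Every probability density on $M$ with $\sqrt\rho\in H^1$ satisfies $\mathcal L_\sigma(\rho)\ge c\mathcal A_\sigma(\rho)-O(\sigma^{3/4})$.*

*Proof.* First suppose that $\rho$ is supported in a ball $B(o,R)$, with $\sigma^{3/8}\le R\le\sigma^{1/4}$. Let $\tilde\rho$ be its Lebesgue density in normal coordinates. The metric there is $I+O(R^2)$, and the volume density has gradient $O(R)$. Hence $H(\tilde\rho)=H(\rho)+O(R^2)$, and the Fisher informations satisfy
$$\sigma J(\tilde\rho)\le(1+O(R^2))\,\sigma J(\rho)+O(\sigma).$$
So $\mathcal L_\sigma(\rho)\ge\mathcal L_{\sigma'}(\tilde\rho)-O(R^2)$ for a suitable $\sigma'=\sigma(1-O(R^2))$.

Apply (A1) to $\tilde\rho$. A Gaussian with $|b|>2R$ is at squared Hellinger distance at least $1\ge\mathcal A_\sigma(\rho)/2$ from $\tilde\rho$. If $|b|\le2R$, then by (H1) and (H2) its image under $\exp_o$ is within $O(R^2)$, in $\mathrm{Hel}^2$, of $p_\sigma(\exp_ob,\cdot)$. In either case,
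$$\mathcal L_\sigma(\rho)\ge c\mathcal A_\sigma(\rho)-O(R^2).\tag{A2}$$

For general $\rho$, take smooth functions with $\sum\chi_j^2=1$. Put $w_j=\int\chi_j^2\rho$ and $\rho_j=\chi_j^2\rho/w_j$. Expanding $|\nabla(\chi_j\sqrt\rho)|^2$, as in the usual IMS localization, gives
$$\mathcal L_\sigma(\rho)=\sum_jw_j\big[\mathcal L_\sigma(\rho_j)+D_{KL}(\rho_j\|\rho)\big]-2\sigma\int\rho\sum_j|\nabla\chi_j|^2.\tag{A3}$$
Also $\mathcal A_\sigma(\rho)\le2\mathcal A_\sigma(\rho_j)+2D_{KL}(\rho_j\|\rho)$. A partition subordinate to balls of radius $\sigma^{1/4}$, with $\sum|\nabla\chi_j|^2=O(\sigma^{-1/2})$, therefore yields
$$\mathcal L_\sigma(\rho)\ge c\mathcal A_\sigma(\rho)-O(\sigma^{1/2}).\tag{A4}$$

To improve the error, let $m$ attain $\mathcal A=\mathcal A_\sigma(\rho)$ and set $R=\sigma^{3/8}$. The mass of $\rho$ outside $B(m,R)$ is at most $2\mathcal A+O(\sigma)$. Use (A3) with two functions, where $\chi_1$ equals one on $B(m,R)$ and is supported in $B(m,2R)$. Applying (A2) to $\rho_1$ and (A4) to $\rho_2$ gives
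$$\mathcal L_\sigma(\rho)\ge c\mathcal A-O(\sigma^{3/4})-O(\sigma^{1/2}+\sigma/R^2)(\mathcal A+\sigma).$$
Since $\sigma/R^2=\sigma^{1/4}$, the last term can be absorbed. ∎

### A.2. Undoing the Intervention Error

**Lemma 2.** *If a probability density $\mu$ on $M$ is bounded above and away from zero, then*
$$\mathcal A_t(\mu)\le\frac Ct\int_0^s\mathcal L_{t+r}(P_r\mu)\,dr+O(\epsilon^{3/2}).$$

*Proof.* Let $m$ attain $\mathcal A_\tau(P_s\mu)$. For $0<r\le s$, write
$$\sigma=t+r,\qquad\rho=P_r\mu,\qquad\gamma=p_\sigma(m,\cdot),\qquad v=\rho/\gamma,\qquad\underline v=\min(v,2).$$
Let $\Psi(v)=v\log v-v+1$ for $v\le2$, continued affinely with slope $\log2$. Then $\Psi(v)$ is comparable to $(\sqrt v-1)^2$. Both $\rho$ and $\gamma$ solve the heat equation, so $\psi(r)=\int\Psi(v)\gamma$ satisfies
$$-\psi'=\frac12\int\frac{|\nabla\underline v|^2}{\underline v}\,\gamma.$$
Integration by parts gives
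$$\mathcal L_\sigma(\underline v\gamma)=-\sigma\psi'-\int\gamma\,\underline v\log\underline v+\int\underline v\gamma B,\tag{A5}$$
where $B=-\sigma\Delta\log\gamma-\frac\sigma2|\nabla\log\gamma|^2-\log\gamma-c_\sigma$. By (H1) and (H2), $\int\gamma|B|=O(\sigma)$. Moreover $\int\gamma\,\underline v\log\underline v\le\psi$, because $\int\underline v\gamma\le1$.

The integrand of $\mathcal L_\sigma$ is local, so
$$\mathcal L_\sigma(\underline v\gamma)=\mathcal L_\sigma(\rho)+\mathcal L_\sigma(2\gamma)-\mathcal L_\sigma(\max(\rho,2\gamma)).$$
Here $\mathcal L_\sigma(2\gamma)=-2\log2+O(\sigma)$. The maximum has mass $2+b$, where $b=\int(v-2)_+\gamma\le\min(1,\psi/\log2)$. Lemma 1, applied after normalization, gives
$$\mathcal L_\sigma(\max(\rho,2\gamma))\ge-(2+b)\log(2+b)-O(\sigma^{3/4}).$$
Substituting in (A5), we obtain
$$-\sigma\psi'\le\mathcal L_\sigma(\rho)+6\psi+O(\sigma^{3/4}).$$

Let $F(r)=\mathcal L_{t+r}(P_r\mu)+O(\epsilon^{3/2})$, with the added term large enough to cover this error and to ensure $F(r)\ge c\mathcal A_{t+r}(P_r\mu)$. Grönwall's inequality gives $\psi(0)\le C\psi(s)+(C/t)\int_0^sF$. Finally, for every $r$,
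$$\psi(s)\le C\mathcal A_\tau(P_s\mu)\le C\mathcal A_{t+r}(P_r\mu)\le CF(r).$$
Average this over $r$ and use $\mathcal A_t(\mu)\le C\psi(0)$. ∎

### A.3. The Approximate Inverse

**Proposition 3.** *There is $C_0=C_0(M,N,\delta/\epsilon)$ with the following property. For every profile $f$, the number $\mathcal E=D(f)+C_0\epsilon^{3/2}$ is at least $\epsilon^{3/2}$, and there is a measurable $m:N\to M$ such that*
$$a(\theta,y)=\sqrt{p_t(f(\theta),y)},\qquad b(\theta,y)=\sqrt{p_t(m(y),\theta)}$$
*satisfy $\|a-b\|^2_{L^2(M\times N)}\le C\mathcal E$.*

*Proof.* Let $q_Y$ be the density of $Y$, and let $\mu_y$ be the density of $\Theta$ given $Y=y$. The density of $X$ given $Y=y$ is $P_s\mu_y$. Both volumes equal one, so
$$D(f)=\mathbb EH(P_s\mu_Y)-\tfrac d2\log2\pi e\tau,$$
$$\mathbb EH(\mu_Y)=H(Y|\Theta)-H(Y)=\tfrac d2\log2\pi et+D_{KL}(q_Y\|1)+O(t).$$
As in Stam's proof of the entropy power inequality, de Bruijn's identity gives
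$$\frac d{dr}\Big\{(t+r)\big[H(P_r\mu)-\tfrac d2\log2\pi e(t+r)\big]\Big\}=\mathcal L_{t+r}(P_r\mu).$$
Integrating this and using Lemma 2,
$$\frac\tau tD(f)+O(\epsilon^{3/2})\ge D_{KL}(q_Y\|1)+c\,\mathbb E\mathcal A_t(\mu_Y).$$
Choose $m(y)$ measurably to attain $\mathcal A_t(\mu_y)$. Since $a^2=q_Y\mu_y$,
$$\|a-b\|^2\le2\,\mathbb E\mathcal A_t(\mu_Y)+2\,\mathrm{Hel}^2(q_Y,1).\qquad∎$$

The conclusion is symmetric under exchanging $(M,f)$ with $(N,m)$. We use nothing else about $f$ in the lower bounds.

## Appendix B. Deriving the Lower Bounds

Consider a sequence of profiles with $\epsilon\to0$ and $\mathcal E\to0$. Let $\pi$ be the measure with density $\min(a^2,b^2)$, restricted to the set where
$$d(f(\theta),y)\le\epsilon^{3/4},\qquad d(\theta,m(y))\le\epsilon^{3/4}.$$
Its marginals are bounded by the volume measures. Its mass is $1-o(1)$, by Proposition 3 and (H1). We give $M\times N$ the maximum metric.

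### B.1. Most Distances Are Preserved

Put $e(\theta)=\|a(\theta,\cdot)-b(\theta,\cdot)\|_2+\epsilon$, so that $\int e^2\le C\mathcal E$. For $d(\theta,\theta')\le\epsilon$ with midpoint $\theta''$, put $\zeta=e(\theta)+e(\theta')+e(\theta'')$. We claim that there is $c_0>0$ such that
$$\zeta\le c_0\quad\Longrightarrow\quad d(f(\theta),f(\theta'))\le\epsilon(1+C\zeta)\le2\epsilon.\tag{B1}$$

Indeed, on either manifold, for all $x,u,u'$ and a midpoint $u''$ of $u,u'$, (H3) gives
$$\sqrt{p_t(x,u)p_t(x,u')}=e^{-d(u,u')^2/8t}\,p_t(x,u'')\,(1+O(\epsilon^{3/2}))+O(\epsilon^2).$$
Using this once on $N$ and once on $M$, we find for $\zeta\le1$ that
$$\langle a(\theta,\cdot),a(\theta',\cdot)\rangle=e^{-d(f(\theta),f(\theta'))^2/8t}+O(\epsilon^{3/2}),$$
$$\langle b(\theta,\cdot),b(\theta',\cdot)\rangle=e^{-d(\theta,\theta')^2/8t}\,\|b(\theta'',\cdot)\|_2^2+O(\epsilon^{3/2}).$$
Each $a(\theta,\cdot)$ is a unit vector. So the left sides differ by at most $C\zeta$, and $\|b(\theta'',\cdot)\|_2^2\ge1-C\zeta$. Thus $e^{-d(f(\theta),f(\theta'))^2/8t}\ge e^{-1/8}-C\zeta$, which proves (B1).

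For a unit tangent vector $v$ at $\theta$, let $\zeta(v)$ refer to the geodesic step of length $\epsilon$ along $v$. For $U\subset M\times N$, define
$$\mathcal E(U)=\int\zeta(v)^2\,\mathbf 1\{(\theta,f(\theta))\in U\}\,dv+(\text{the corresponding term for }m),$$
where $dv$ is the Liouville probability measure on the unit tangent bundle. This is a measure in $U$. Its total mass is at most $C\mathcal E$, since the geodesic flow preserves $dv$.

Fix $\ell\ge\epsilon^{3/4}$ and $\eta$ with $\eta\ell\ge8\epsilon^{3/4}$. Call $z=(\theta,y)$ and $z'=(\theta',y')$ *matched* if $|d(\theta,\theta')-d(y,y')|\le\eta\ell$.

**Lemma 4.** *Suppose that $U$ contains the $3\ell$-neighborhood of $S$. Then*
$$(\pi\otimes\pi)\{z\in S,\ d(\theta,\theta')\le\ell,\ z,z'\text{ not matched}\}\le C\ell^dT,$$
$$T=(\ell/\epsilon+\eta^{-2})\,\mathcal E(U)+\mathcal E,$$
*provided $\ell$ is small. For $\ell$ up to the larger diameter, the same holds with a constant depending also on the manifolds.*

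*Proof.* By symmetry, it suffices to treat pairs with $d(y,y')>d(\theta,\theta')+\eta\ell$. In the opposite case $d(y,y')\le\ell$, and we argue with $m$.

Write $\theta'=\exp_\theta(Lv)$, with $L=d(\theta,\theta')\le\ell$. Let $v_i$ be the velocity of this geodesic at time $i\epsilon$, and $\theta_i$ its base point. For $0\le i<k=\lfloor L/\epsilon\rfloor$, put
$$\zeta_i=\zeta(v_i)\,\mathbf 1\{(\theta_i,f(\theta_i))\in U\}.$$
The point $(\theta,f(\theta))$ is within $\epsilon^{3/4}$ of $S$. If all $\zeta_i\le c_0$, induction with (B1) shows that every $(\theta_i,f(\theta_i))$ lies in $U$. If the last, partial step also has $\zeta\le c_0$, then
$$d(y,y')\le L+C\epsilon\sum_i\zeta_i+2\epsilon+2\epsilon^{3/4}.$$

An unmatched pair thus requires one of three events. For fixed $L$, each $v_i$ has the Liouville law, so Chebyshev's inequality bounds their probabilities as follows.

- Some $\zeta_i>c_0$: at most $C(\ell/\epsilon)\mathcal E(U)$.
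- $C\epsilon\sum\zeta_i>\eta\ell/2$: at most $C\eta^{-2}\mathcal E(U)$.
- The last step has $\zeta>c_0$: at most $C\mathcal E$.

These events depend only on $(v,L)$, and the marginal of $\pi$ is at most the volume. Integrating in polar coordinates proves the lemma. ∎

### B.2. Finitely Many Distances Determine Curvature

Let $u_1^0,\dots,u_n^0$ list the vectors $\pm e_i/4$ and $\pm(e_i+e_j)/4$, $i<j$, in an orthonormal frame at $\theta_0$.

**Lemma 5.** *There is $\omega=\omega(d)\in(0,1/10)$ with the following property. Suppose that $z_i=(\theta_i,y_i)$, $0\le i\le n$, are pairwise matched, that $\eta=O(\ell^2)$, and that $\theta_i=\exp_{\theta_0}(\ell u_i)$ with $|u_i-u_i^0|\le\omega$ for $i\ge1$. Then*
$$\Gamma(z_0)\le C\eta/\ell^2+O(\ell).$$

*Proof.* Write $y_i=\exp_{y_0}(\ell w_i)$, and abbreviate $\mathrm{Rm}(u,w,w,u)$ to $\mathrm{Rm}[u,w]$. We use the classical expansion
$$d(\exp\ell u,\exp\ell w)^2=\ell^2|u-w|^2-\tfrac13\ell^4\,\mathrm{Rm}[u,w]+O(\ell^5).$$
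Polarization gives
$$\Big|\langle w_i,w_j\rangle-\langle u_i,u_j\rangle-\tfrac{\ell^2}6\big(\mathrm{Rm}^M[u_i,u_j]-\mathrm{Rm}^N[w_i,w_j]\big)\Big|\le C\eta+O(\ell^3).$$
The two Gram matrices thus agree up to $O(\ell^2)$, and the $u_i$ include a well-conditioned basis. Hence there is an isometry $Q$ with $Q^{-1}w_i=u_i+\ell^2\xi_i$ and $\xi_i=O(1)$. With $Z=\mathrm{Rm}^M-Q^*\mathrm{Rm}^N$, the numbers
$$\mathcal T_u(Z,\xi)_{ij}=\langle\xi_i,u_j\rangle+\langle u_i,\xi_j\rangle-\tfrac16Z[u_i,u_j]$$
are at most $C\eta/\ell^2+O(\ell)$ in absolute value.

It remains to show that $|Z|\le C|\mathcal T_u(Z,\xi)|$ for all algebraic curvature tensors $Z$ and all $\xi$. Suppose first that $\mathcal T_{u^0}(Z,\xi)=0$. Summing over the four pairs $(\pm u_i^0,\pm u_j^0)$ cancels the terms in $\xi$, so $Z[u_i^0,u_j^0]=0$. The vectors $u_i^0$ determine quadratic forms. Hence $Z[u,w]$ vanishes identically, and $Z=0$. The remaining equations then force $\xi_i=Au_i^0$ with $A$ skew-symmetric.

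For every $u$, the vectors $(0,(Au_i)_i)$ with $A$ skew-symmetric lie in the kernel of $\mathcal T_u$. A fixed complement of this subspace at $u^0$ remains a complement for nearby $u$, and $\mathcal T_u$ is uniformly injective on it. Subtracting a kernel element leaves $Z$ unchanged, so the bound follows. ∎

### B.3. The Lower Bound in Theorem 1

We may assume $\mathcal E=O(\epsilon^{4/5})$. Fix a dyadic number $\kappa>0$ and set
$$S_\kappa=\{\kappa\le\Gamma<2\kappa\},\qquad S=\{3\kappa/4<\Gamma<3\kappa\},\qquad U_\kappa=\{\kappa/2<\Gamma<4\kappa\}.$$
Take $\ell=(\epsilon/\kappa^2)^{1/5}$ and $\eta=c\kappa\ell^2$, with $c$ so small that the bound in Lemma 5 is eventually less than $\kappa$. Since $\eta\ell$ has order $\epsilon^{3/5}$, Lemma 4 applies to $S$ and $U_\kappa$, with
$$T\le C\kappa^{-2/5}\epsilon^{-4/5}\mathcal E(U_\kappa)+o(1).$$

Let $\beta>0$ be a small dimensional constant. Call $z\in S$ *bad* if the points $z'$ with $d(\theta,\theta')\le\ell$ that are not matched with $z$ have $\pi$-measure greater than $\beta\ell^d$. The bad points have $\pi$-measure at most $CT$.

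Let $\nu$ be $\mathrm{vol}_M$ minus the $M$-marginal of the restriction of $\pi$ to the points that are not bad. Its mass is at most $CT+o(1)$. By Fubini's theorem and Markov's inequality, the set of $\theta_0$ with $\nu(B(\theta_0,\ell))>\beta\ell^d$ has volume at most $CT+o(1)$.

Suppose that some $z_0\in S_\kappa$ is not bad and that $\theta_0$ is outside this last set. We choose $z_1,\dots,z_n$ successively, so that each is not bad, has $\theta_i$ in the region required by Lemma 5, and is matched with all earlier points. These regions and $\theta_0$ lie within distance $\ell$ of each other. Each chosen point is within $2\ell$ of $z_0$, and so belongs to $S$. The available set at each step therefore has $\pi$-measure at least
$$c\,\omega^d\ell^d-(n+1)\beta\ell^d>0.$$
Lemma 5 now gives $\Gamma(z_0)<\kappa$, a contradiction. Consequently,
$$\kappa^{2/5}\pi(S_\kappa)\le C\epsilon^{-4/5}\mathcal E(U_\kappa)+o(1).$$

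Each point lies in at most three of the sets $U_\kappa$. Sum over the finitely many relevant dyadic $\kappa\ge\kappa_0$, and complete $\pi$ to a coupling by adding mass $o(1)$. This gives
$$W\le\kappa_0^{2/5}+C\epsilon^{-4/5}\mathcal E+o(1).$$
Since $\mathcal E=D(f)+o(\epsilon^{4/5})$, letting $\epsilon\to0$ and then $\kappa_0\to0$ proves the lower bound. ∎

### B.4. Rigidity in Theorem 2

Proposition 3 gives $D_*\ge-O(\epsilon^{3/2})$ for any $M$ and $N$. An isometry has loss $O(\epsilon^2)$, by the semigroup property and the entropy of $p_\tau$. This proves the first assertion.

Suppose now that $\liminf D_*/\epsilon\le0$. Then $\mathcal E=o(\epsilon)$ along some sequence of profiles. Apply Lemma 4 with $S=U=M\times N$, with $\ell$ the larger diameter, and with any fixed $\eta>0$. We have $T\to0$.

A weak limit of the measures $\pi$ is therefore a coupling under which $d(\theta,\theta')=d(y,y')$ for almost every pair. By continuity, this holds for all pairs in its support. The support projects onto both manifolds, so it is the graph of a distance-preserving bijection. By the Myers–Steenrod theorem, this is a Riemannian isometry. ∎

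## Appendix C. Deriving the Upper Bounds

### C.1. The Cost of Strain and Cuts

**Lemma 6.** *Let $\Omega\subset M$ be open, and let $f:\Omega\to N$ be smooth, injective and volume-preserving. Suppose that its strain $\eta=\|f^*g-h\|$ is at most $1/2$ and that $|\nabla df|\le\Lambda\le1$. Call $d(\theta,M\setminus\Omega)$ the depth of $\theta$, and suppose that $\mathrm{vol}\{\text{depth}\le w\}\le Pw$ for all $w\ge\epsilon$. Then*
$$D_*\le C\Big(\int_\Omega\eta^2+P\epsilon\Big)+O\big(\Lambda\epsilon\log^3(1/\epsilon)+\epsilon^{3/2}\big).$$

*Proof.* Take maximal $\epsilon/2$-separated sets in $M$ and $N$. The Voronoi cells in $M$ have diameter at most $\epsilon$ and volume at least $c\epsilon^d$. Assign to each cell a point of the net in $N$, using each point at most $C$ times. Keep $f$ on $\Omega'=\{\text{depth}>\epsilon\}$, and send the rest of each cell to its assigned point.

Let $q$ be the joint density of $(X,Y)$, and put $\Xi=-\log q(X,Y)-\frac d2\log2\pi e\tau$. Then
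$$D(f)=\mathbb E\,\Xi+D_{KL}(q_Y\|1).$$
The image $\nu$ of the volume outside $\Omega'$ has mass at most $P\epsilon$, and $P_t\nu\le C$ by (H1). Since $q_Y\le1+P_t\nu$, we get $D_{KL}(q_Y\|1)\le\int q_Y\,P_t\nu\le CP\epsilon$.

*A bound at all depths.* Let $\xi=1+(d(X,\Theta)+d(Y,f(\Theta)))/\epsilon$. Given $\Theta$, this has uniformly sub-Gaussian tails. Split each cell into its parts inside and outside $\Omega'$, and let $\Pi$ be the part containing $\Theta$. Its image has diameter at most $2\epsilon$. Restrict the integral
$$q(X,Y)=\int p_s(X,\theta)\,p_t(f(\theta),Y)\,d\theta$$
to $\Pi$ and use (H1). This gives
$$\Xi\le C\xi^2+\log_+(\epsilon^d/\mathrm{vol}\,\Pi).\tag{C1}$$
At depth greater than $2\epsilon$, $\Pi$ is a whole cell and the logarithm is bounded. At most $CP\epsilon^{1-d}$ cells meet the remaining set, and the logarithm integrates to at most $\epsilon^d$ over each part. Thus depths up to $k_0\epsilon$, for any constant $k_0$, contribute at most $CP\epsilon$.

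*A bound at large depth.* Condition on $\Theta$ having depth $k\epsilon$ with $k\ge k_0$. Put $k'=\min(k,\log(1/\epsilon))$, $A=df_\Theta$ and $\Sigma=sAA^T+tI$. On the event $\xi\le ck'$, write $X=\exp_\Theta u$ and $Y=\exp_{f(\Theta)}w$. Restrict the integral for $q$ to $\theta=\exp_\Theta z$ with $|z|\le k'\epsilon/2$. There,
$$f(\exp_\Theta z)=\exp_{f(\Theta)}\big(Az+O(\Lambda|z|^2+|z|^3)\big).$$
By (H3), the integrand equals the product of the Gaussian densities $\gamma_{sI}(u-z)\gamma_{tI}(w-Az)$, up to a relative error
$$\mathrm{err}=O(\Lambda\epsilon\log^3(1/\epsilon)+\epsilon^{3/2}).$$
This product has total integral $\gamma_\Sigma(w-Au)$. As a function of $z$, it is Gaussian, with covariance at most $sI$ and mean of size at most $C\xi\epsilon\le k'\epsilon/4$. Hence
$$-\log q(X,Y)\le-\log\gamma_\Sigma(w-Au)+Ce^{-ck'^2}+\mathrm{err}.$$
Use (H3) for the law of $(u,w)$ on this event, and (C1) on its complement. We obtain
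$$\mathbb E[\Xi\mid\Theta]\le\tfrac12\log\det(\Sigma/\tau)+Ce^{-ck'^2}+\mathrm{err}.$$
The first term is at most $C\eta^2$, because $|\det A|=1$ cancels its linear part. The second integrates to at most $CP\epsilon+O(\epsilon^2)$. ∎

Parallelepipeds of equal volume are scissors congruent [12]. So between flat tori of unit volume there is a piecewise isometry with $\eta=\Lambda=0$ and $P=O(1)$. Lemma 6 gives $D_*=O(\epsilon)$, which completes the proof of Theorem 2.

### C.2. Matching Two Cubes

Set $R=\epsilon^{1/6}$. Given a point and an orthonormal frame, take normal coordinates and replace $x_1$ by the integral of the volume density from $0$ to $x_1$. This chart preserves volume. Within distance $O(R)$ of its center, the metric matrix satisfies
$$\det G=1,\qquad G=I+O(R^2),\qquad\partial G=O(R).$$
Moreover, $\partial^2G$ is within $O(R)$ of a universal linear function of the curvature components at the center.

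**Lemma 7.** *Take cubes of side $r\le R$ within distance $O(R)$ of the centers of two such charts, on $M$ and on $N$. Identify them by a translation, and suppose that their metrics satisfy $|\partial^2(G-G')|\le\kappa$. Then an open subset of the first cube has a smooth, injective, volume-preserving map into the second, with $\eta=O(R^2)$, $\Lambda=O(R)$ and*
$$\int\eta^2\le(C\kappa^2r^4+O(\epsilon))\,r^d.$$
*For every $w>0$, the points of the first cube with depth at most $w$ have volume at most $Cwr^{d-1}+O(\epsilon)r^d$.*

*Proof.* Center the common cube $Q$ at the origin. Let $S_{ij}+S_{ijk}x_k$ be the trace-free part of the affine Taylor polynomial of $G-G'$. Since both determinants equal one, the discarded trace is $O(R^4)$ on $Q$. Define
$$V_i=\tfrac12S_{ij}x_j+\tfrac14(S_{ijk}+S_{ikj}-S_{jki})x_jx_k.$$
Then $\partial_iV_j+\partial_jV_i=S_{ij}+S_{ijk}x_k$, so $V$ is divergence-free. On the doubled cube, $V=O(R^2r)$, $dV=O(R^2)$ and $d^2V=O(R)$. Its time-one flow $\phi$ preserves volume and satisfies, wherever $x$ and $\phi(x)$ lie in $Q$,
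$$|\phi^*G'-G|\le C\kappa r^2+O(R^4).$$
We use $\phi$ on the interior of $Q\cap\phi^{-1}Q$.

It remains to match $E_1=Q\setminus\phi^{-1}Q$ with $E_2=Q\setminus\phi Q$. These sets have equal volume. Rescale $Q$ to the unit cube. Choose $\alpha=O(R^2)$, with $1/\alpha$ an integer, such that $\phi^{\pm1}$ are within $\alpha$ of the identity in $C^1$. Each $E_i$ is then a union of $2d$ regions, one for each face, lying under graphs of height at most $\alpha$ and slope at most $2\alpha$. Call the set within $2\alpha$ of two different faces the *edge zone*. Its volume is at most $C\alpha^2$.

We use one elementary operation. Given two families of boxes whose bases are congruent $(d-1)$-cubes, lay each family end to end as a rod. Superimpose the rods and cut at all joints. This matches boxes by Euclidean isometries until one family is exhausted, and it at most doubles the total number of boxes.

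*First round.* Outside the edge zone, tile each face by cubes of side $\alpha$. Over each, take the tallest box contained in $E_i$. There are at most $C\alpha^{1-d}$ such boxes, and they miss volume at most $C\alpha^2$. Match the two families. The unmatched volume is at most $C\alpha^2$ on the exhausted side, and hence on both sides.

*Second round.* Fill the unmatched sets with boxes whose bases have side $\alpha^2$, as follows.

- Subdivide the surplus boxes from the first round exactly.
- Above the boxes of the first round, take the tallest boxes that fit under the graphs. These miss volume at most $C\alpha^3$.
- In the edge zone, take the grid cubes of side $\alpha^2$ contained in $E_i$. The graphs have area at most $C\alpha$ there, so these also miss volume at most $C\alpha^3$.

This uses at most $C\alpha^{2(1-d)}$ boxes. Matching them leaves volume at most $C\alpha^3=O(\epsilon)$, on which the map stays undefined.

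In a round with base side $b$, there are at most $Cb^{1-d}$ matched boxes, of total volume at most $Cb$. Their total surface area is therefore at most $C$. Together with the faces and graphs bounding $Q\cap\phi^{-1}Q$, this proves the depth estimate after scaling back.

On the boxes, the map is a Euclidean isometry in coordinates, so $\eta=O(R^2)$ and $|\nabla df|=O(R)$. They occupy a fraction $O(R^2)$ of the cube. Their contribution to $\int\eta^2$ is thus $O(R^6)r^d=O(\epsilon)r^d$. ∎

### C.3. The Upper Bound in Theorem 1

Fix $\beta>0$ and an optimal coupling. Triangulate both manifolds finely. Slice each simplex by hyperplanes, in proportion to the masses that the coupling sends to the simplices of the other manifold. This gives finite partitions $(A_k)$ of $M$ and $(B_k)$ of $N$ into smooth images of convex polytopes, with $\mathrm{vol}\,A_k=\mathrm{vol}\,B_k$.

If the triangulations are fine enough, continuity provides orthonormal frames on these sets and numbers $\kappa_k>0$ with two properties. The curvature components at any point of $A_k$ and any point of $B_k$ differ by at most $\kappa_k$, and
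$$\sum_k\mathrm{vol}(A_k)\,\kappa_k^{2/5}\le W+\beta.$$
Let $\ell_k$ be a dyadic number within a factor of two of $(\epsilon/\kappa_k^2)^{1/5}$. For small $\epsilon$ it is less than $R$.

Cut $A_k$ and $B_k$ into cells by a grid of mesh $R$ in the polytope coordinates. On each cell, use a chart from Section C.2, centered in the cell and adapted to the chosen frame. Fill the cell with maximal dyadic cubes of side between $\epsilon$ and $\ell_k$. A point not covered by cubes of side at least $r$ is within $O(r)$ of a cell boundary. Such points have total volume $O(r/R)$.

Match as many cubes of side $\ell_k$ in $A_k$ as possible with cubes of the same side in $B_k$. Split each surplus cube into $2^d$ cubes, and repeat at the next size, stopping at side comparable to $\epsilon$.

After size $r$ has been treated, one side has no cubes of that size left. The unmatched volume is then $O(r/R)$ on that side, and hence on both. It follows that $\sum r^{d-1}=O(1/R)$ over the matched cubes of each size $r<\ell_k$. There are $O(\log(1/\epsilon))$ sizes, and the final unmatched volume is $O(\epsilon/R)$.

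Apply Lemma 7 to every matched pair, with $\kappa=C\kappa_k$. The resulting map satisfies the assumptions of Lemma 6, with $\Lambda=O(R)$ and
$$\int\eta^2\le C\sum_k\mathrm{vol}(A_k)\,\kappa_k^2\ell_k^4+O(\epsilon),\qquad P\le C\sum_k\frac{\mathrm{vol}(A_k)}{\ell_k}+O\Big(\frac{\log(1/\epsilon)}R\Big).$$
Therefore
$$D_*\le C(W+\beta)\,\epsilon^{4/5}+O\big(\epsilon^{5/6}\log(1/\epsilon)\big).$$
Letting $\epsilon\to0$ and then $\beta\to0$ completes the proof of Theorem 1. ∎
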